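# Every C¹ Semialgebraic Function on ℝᵐ Is Smooth Relative to a Kernel with Positive Symmetry Coefficient, with Application to Nonconvex Bregman ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman versions of the alternating direction method of multipliers (ADMM) are intended for nonconvex problems whose last block $g$ has no Lipschitz gradient. Their analysis presupposes a kernel that is adapted to $g$ and has additional regularity. We prove that a suitable kernel exists whenever $g:\mathbb R^m\to\mathbb R$ is continuously differentiable and semialgebraic, or more generally globally subanalytic. There is a strongly convex $C^1$ function $h$ such that $h+g$ and $h-g$ are convex and the Bregman distances $D_h(p,q)$ and $D_h(q,p)$ are comparable on all of $\mathbb R^m$. The kernel is built from self-concordant barriers and is not given in closed form.

With such a kernel, exact subproblem solutions and any fixed penalty above a threshold, the Bregman ADMM has bounded iterates, and all its cluster points are critical. This requires the objective to be coercive on the feasible set. It also requires the coupling term to depend on $x$ only through $Ax$ and to have a locally Lipschitz gradient with polynomially growing constants. We derive rates from a Kurdyka–Łojasiewicz exponent.

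**Keywords:** Bregman ADMM, Relative Smoothness, Symmetry Coefficient, Subanalytic Function, Self-Concordant Barrier

## 1. Introduction

This paper concerns the nonconvex problem

$$\min\ f(x)+g(y)+H(x,y)\quad\text{s.t.}\quad Ax+y=b. \tag{1}$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$, the function $f$ is proper and lower semicontinuous, and $g$ and $H$ are $C^1$.

The standard convergence theory of fixed-penalty ADMM for (1) assumes that $\nabla g$ is Lipschitz [3] [4] [5]. This assumption cannot simply be deleted. Let $n=m=1$, $A=1$, $b=0$ and $H=0$. Let $f$ be the indicator of $\{0\}$ and $g(y)=-\frac23|y|^{3/2}$. The $y$-step minimizes $g(y)+\lambda_ky+\frac\beta2y^2$. A minimizer is nonzero and has $\lambda_ky\le0$, so $\beta|y|=|y|^{1/2}+|\lambda_k|$. The constraint is therefore violated by at least $\beta^{-2}$ at every iteration, for every $\beta$ and every starting point.

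One remedy is to let the penalty grow [6]. Another, due to Tan and Guo [2], is to change its geometry. For problem (1) their method reads [1, Eq. (5)]

$$\begin{cases}x_{k+1}\in\arg\min_x\mathcal L(x,y_k,\lambda_k),\\ y_{k+1}\in\arg\min_y\mathcal L(x_{k+1},y,\lambda_k),\\ \lambda_{k+1}=\lambda_k+\beta\big(\nabla h(Ax_{k+1}-b)-\nabla h(-y_{k+1})\big),\end{cases}\tag{2}$$

where

$$\mathcal L(x,y,\lambda)=f(x)+g(y)+H(x,y)+\langle\lambda,Ax+y-b\rangle+\beta D_h(-y,Ax-b).$$

The paper [1], which is our starting point, analyzes a variant of (2) with a Euclidean $x$-step. It assumes that $Lh\pm g$ are convex and that $\nabla h$ is Lipschitz on bounded sets. These hypotheses make $\nabla g$ Lipschitz on bounded sets, so they exclude the example above. The underlying question remains: **for which $g$ is there a kernel that makes (2) work?**

We ask two things of the kernel. First, $h\pm g$ should be convex, which is relative smoothness [8] [9] [10]. Second, the two primal steps of (2) minimize over different arguments of $D_h$, so we want $D_h(p,q)$ and $D_h(q,p)$ to be comparable. This means that the symmetry coefficient of [8] is positive. The same condition appears in the linear convergence theory of Bregman gradient methods [11], and it is equivalent to the engulfing property of Monge–Ampère theory [13].

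Meeting both requirements takes work even for convex $g$. For $g(t)=\max(t,0)^{3/2}$, the obvious kernel $g(t)+t^2$ has symmetry coefficient zero, as the pairs $(\varepsilon,-\varepsilon^{3/4})$ show.

The closest general construction we know is that of Lu, Freund and Nesterov [10]. It gives radial power kernels for functions with polynomially bounded Hessian; see [12] for the symmetry coefficients of such kernels. It does not apply if the curvature of $g$ is unbounded on a bounded set. Recent work on non-Lipschitz Bregman ADMM [7] takes the kernels as given. We prove the following.

- **Existence (Theorem 3.1).** Every globally subanalytic $C^1$ function on $\mathbb R^m$ is smooth relative to a strongly convex $C^1$ kernel with positive symmetry coefficient. No condition is placed on the set where its curvature blows up.
- **Convergence (Theorems 4.1 and 4.2).** For such $g$, under the coupling and coercivity conditions of Assumption 4.1, there are a kernel and a penalty threshold for which (2) is bounded and has only critical cluster points. Neither depends on $f$ or on the starting point. Rates and convergence of the whole sequence hold under additional hypotheses.

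The main contribution is the existence theorem. We smooth a convex function at height $\tau$ by means of a self-concordant barrier of its epigraph. Up to constants, the curvature of the smoothed function along a line depends only on the restriction of the original function to that line. A weighted sum over all heights then has a second derivative that is a Muckenhoupt $A_1$ weight on every line simultaneously, and this gives symmetry. Majorization by $A_1$ weights is classical in harmonic analysis [14]. The difficulty here is that the weights on all lines must come from a single convex function.

Section 2 collects the tools. Section 3 constructs the kernel, Section 4 analyzes (2), and Section 5 concludes.

## 2. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 2.1.** A *kernel* is a strictly convex $C^1$ function $h:\mathbb R^m\to\mathbb R$. We put

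$$D_h(p,q)=h(p)-h(q)-\langle\nabla h(q),p-q\rangle,$$
$$S_h(p,q)=D_h(p,q)+D_h(q,p)=\langle\nabla h(p)-\nabla h(q),p-q\rangle,$$
$$\sigma(h)=\inf_{p\ne q}D_h(p,q)/S_h(p,q)\in[0,\tfrac12].$$

The symmetry coefficient of [8] equals $\sigma(h)/(1-\sigma(h))$. We also write $D_u$ for nonconvex $C^1$ functions $u$.

**Lemma 2.1** (cf. [13]). *Let $\sigma=\sigma(h)>0$. Then:*

1) *$S_h(p,r)\le\frac2\sigma\big(S_h(p,q)+S_h(q,r)\big)$ for all $p,q,r$;*

2) *$S_h(p,q)\le C\|p-q\|^{1/(1-\sigma)}$ on each bounded set.*

**Proof.** 1) Let $o=(p+r)/2$. Then $S_h(p,r)=2S_h(p,o)+2S_h(r,o)$ and

$$D_h(p,o)+D_h(r,o)=D_h(p,q)+D_h(r,q)-2D_h(o,q).$$

Combine these with $\sigma S_h\le D_h\le S_h$.

2) For a unit vector $v$ let $\psi(t)=D_h(q+tv,q)$. Then $\psi(t)\le(1-\sigma)S_h(q+tv,q)=(1-\sigma)t\psi'(t)$. Hence $\psi(t)t^{-1/(1-\sigma)}$ is nondecreasing for $t>0$, and the claim follows from $S_h\le D_h/\sigma$. ∎

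**Definition 2.2.** A function $k$ *controls* $u:\mathbb R^m\to\mathbb R$ if $k+u$ and $k-u$ are convex. We set

$$[u]=\operatorname{Lip}(u)+\inf\{\operatorname{Lip}(k):k\text{ controls }u\}.$$

Thus $(g,h)$ is $L$-smooth adaptable in the sense of [9] when $Lh$ controls $g$. The seminorm $[u]$ is finite exactly when $u$ is a difference of Lipschitz convex functions. By the Arzelà–Ascoli theorem, it is lower semicontinuous under pointwise convergence. We also recall that a convex $\Lambda$-Lipschitz function $k$ on a convex set has the convex $\Lambda$-Lipschitz extension $\inf_q\{k(q)+\Lambda\|\cdot-q\|\}$.

**Definition 2.3.** *Subanalytic* always means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$.

Semialgebraic sets and functions are subanalytic. We use the standard facts on cell decomposition, polynomial growth and Puiseux expansions from [20]. The fibre of $X\subset\mathbb R^d\times\mathbb R^m$ over $z$ is denoted $X_z$.

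The next lemma is a quantitative form of Hartman's composition theorem [17] and of the mixing lemma of Veselý and Zajíček [18].

**Lemma 2.2.** *Let $[u_1],\dots,[u_l]$ be finite.*

1) *If $[\Psi]<\infty$, then $[\Psi(u_1,\dots,u_l)]\le C_\Psi\sum_i[u_i]$.*

2) *If $u$ is continuous and $u=u_i$ on subanalytic sets $X_i$ that cover $\mathbb R^m$, then $[u]\le C_l\sum_i[u_i]$.*

**Proof.** Let $k_i$ control $u_i$.

1) We may assume that $\Psi$ is convex and $\Lambda$-Lipschitz. Writing $\Psi$ as a supremum of affine functions shows that $\Psi(u_1,\dots,u_l)+\Lambda\sum_ik_i$ is convex.

2) Put $k=\sum_ik_i+\sum_{i<j}(|u_i-u_j|+k_i+k_j)$. Each summand is convex. Any line splits into finitely many intervals on each of which $u$ equals one $u_i$, and there $k\pm u$ is convex. Suppose that $u$ passes from $u_i$ to $u_j$ at a point $s$. Then $u_i(s)=u_j(s)$. The jump of $u'$ at $s$ is at most the jump of $k_j'$ plus $|(u_i-u_j)'(s^-)|$ in absolute value, and hence at most the jump of $k'$. So $k$ controls $u$. ∎

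**Lemma 2.3** (preparation theorem [21] [22], as stated in [23, Theorem 2.4]). *Let $\psi(\xi,s)$ be subanalytic, with $s\in\mathbb R$. Its domain has a finite subanalytic partition into graphs over the $\xi$-space and sets whose nonempty fibres over $\xi$ are open intervals. On each set of the second kind,*

$$\psi=\varepsilon_0\,U(\varepsilon_1,\dots,\varepsilon_l),\qquad\varepsilon_j=a_j(\xi)\,|s-\gamma_0(\xi)|^{r_j}.$$

*Here $a_j$ and $\gamma_0$ are subanalytic, $s\neq\gamma_0(\xi)$, and $r_j\in\mathbb Q$. The map $(\varepsilon_1,\dots,\varepsilon_l)$ is bounded, and $U$ is analytic and nonzero near the closure of its image.*

**Lemma 2.4** [24]. *There is $M=M(m)$ such that every subanalytic $X\subset\mathbb R^d\times\mathbb R^m$ is a finite union of subanalytic sets $X^i$ with the following property. Any two points $p,q$ of a fibre $X^i_z$ are joined in that fibre by an arc of length at most $M\|p-q\|$.*

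**Remark 2.1.** Suppose that $X$ has open fibres and that a subanalytic function $\psi(z,p)$ is $C^1$ in $p$ on $X$, with $\|\nabla_p\psi\|\le\Lambda$. On each $X^i$, the function $\psi$ then agrees with an everywhere defined subanalytic function that is $M\Lambda$-Lipschitz in $p$. One takes $\inf_{q\in X^i_z}\{\psi(z,q)+M\Lambda\|p-q\|\}$, and zero if the fibre is empty.

**Lemma 2.5** ([15, Theorem 2.5.1], [16, Sections 4.1–4.2]). *There is $\nu=\nu(m)\ge1$ with the following property. Let $K\subset\mathbb R^{m+1}$ be closed and convex, have nonempty interior, and contain no line. Then there is a $C^3$ function $B$ on $\operatorname{int}K$ with positive definite Hessian such that, with $\|\zeta\|_z^2=\langle\nabla^2B(z)\zeta,\zeta\rangle$:*

1) *$|\langle\nabla B(z),\zeta\rangle|\le\sqrt\nu\,\|\zeta\|_z$;*

2) *if $\|\zeta\|_z<1$, then $z\pm\zeta\in\operatorname{int}K$;*

3) *if $z+\zeta\in K$ and $z-\zeta\in K$, then $\|\zeta\|_z\le3\nu$.*

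**Definition 2.4.** With $\partial$ the limiting subdifferential, $(x,y,\lambda)$ is a *critical point* of (1) if

$$-A^T\lambda-\nabla_xH(x,y)\in\partial f(x),\qquad-\lambda-\nabla_yH(x,y)=\nabla g(y),\qquad Ax+y=b.$$

**Definition 2.5.** A function $\Phi$ has *KL exponent* $\theta\in(0,1)$ at $\bar x$ if there are $c,\varepsilon>0$ such that $\operatorname{dist}(0,\partial\Phi(x))\ge c(\Phi(x)-\Phi(\bar x))^\theta$ whenever $\|x-\bar x\|<\varepsilon$ and $0<\Phi(x)-\Phi(\bar x)<\varepsilon$.

## 3. Construction of the Kernel

Lines are parametrized by arc length, and $k''$ denotes the second derivative of $k$ along a line. We call a convex $C^1$ function $k$ an *$A_1$ function with constant $\Lambda$* if, on every line, $k'$ is locally absolutely continuous and

$$\frac1{|I|}\int_Ik''\le\Lambda\operatorname*{ess\,inf}_Ik''\qquad\text{for every bounded interval }I. \tag{3}$$

We shall sum series of nonnegative convex $C^1$ functions whose suprema on every ball are summable. By convexity, the series of gradients then converges locally uniformly. By monotone convergence, absolute continuity of the derivatives along lines is preserved and the second derivatives add. In particular, such sums preserve (3) with the same $\Lambda$.

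We begin in one dimension. Let $\varphi:\mathbb R\to\mathbb R$ be convex, 1-Lipschitz and not affine. With $\mu$ the measure $\varphi''$, put

$$\Delta(s,\ell)=\varphi(s+\ell)+\varphi(s-\ell)-2\varphi(s)=\int(\ell-|s-s'|)_+\,d\mu(s'). \tag{4}$$

As a function of $\ell\ge0$, this is convex, nonnegative, unbounded and zero at $0$. For $\tau>0$ let $\ell_\tau(s)$ be the unique solution of $\Delta(s,\ell)=\tau$. For $\delta\in(0,1)$ define

$$W(s)=\sum_{\tau\in2^{\mathbb Z}}\frac{\tau^{1+\delta}}{\ell_\tau(s)^2}.$$

**Lemma 3.1.** *The following hold.*

1) *$\ell_\tau\ge\tau/2$, and $\ell_\tau\le\ell_{a\tau}\le a\ell_\tau$ for $a\ge1$.*

2) *$\int_{\mathbb R}\tau\ell_\tau^{-2}\le16$.*

3) *$\int_IW\le C_\delta|I|\,W(s_0)$ for every bounded interval $I$ and every $s_0\in I$.*

**Proof.** 1) This follows from $\Delta(s,\ell)\le2\ell$ and convexity in $\ell$.

2) Write $\ell=\ell_\tau$. By (4), $\Delta(s',\ell(s)+|s-s'|)\ge\tau$, so $\ell$ is 1-Lipschitz. Consequently, if $|s-s'|<\ell(s)$, then

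$$\ell(s)-|s-s'|\le\ell(s'),\qquad\ell(s)\ge\max\{|s-s'|,\ell(s')/2\}.$$

For every $s'$ we obtain

$$\int\frac{(\ell(s)-|s-s'|)_+}{\ell(s)^2}\,ds\le\int\frac{\ell(s')\,ds}{\max\{|s-s'|,\ell(s')/2\}^2}=8.$$

By (4) and Fubini's theorem, every interval $I$ satisfies

$$\int_I\frac\tau{\ell^2}\le8\,\mu\Big(\bigcup_{s\in I}\big(s-\ell(s),s+\ell(s)\big)\Big). \tag{5}$$

Since $\mu(\mathbb R)\le2$, this proves 2).

3) Let $R=|I|$. If $\ell_\tau(s_0)>2R$, then $\ell_\tau\ge\ell_\tau(s_0)/2$ on $I$. These values of $\tau$ contribute at most $4RW(s_0)$ to $\int_IW$.

Suppose that other values of $\tau$ exist, and put $T=\Delta(s_0,5R)$. Each of them satisfies $\tau\le T$ and $\ell_\tau\le3R$ on $I$. By (5) and (4),

$$\int_I\tau\ell_\tau^{-2}\le8\mu([s_0-4R,s_0+4R])\le8T/R.$$

Summing with the weights $\tau^\delta$, their total contribution is at most $C_\delta T^{1+\delta}/R$. Finally, choose $\tau\in2^{\mathbb Z}$ with $T/2<\tau\le T$. Then $\ell_\tau(s_0)\le5R$, so $W(s_0)\ge(T/2)^{1+\delta}/(25R^2)$. ∎

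The next lemma realizes these weights on all lines at once.

**Lemma 3.2.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex, 1-Lipschitz and affine on no line, and let $\delta\in(0,1)$. There is an $A_1$ function $\mathcal I\varphi$ such that $0\le\mathcal I\varphi(p)\le C\|p\|^{1+\delta}$ and, almost everywhere on every line,*

$$cW\le(\mathcal I\varphi)''\le CW.$$

*Here $W$ is formed from the restriction of $\varphi$ to that line. All constants, including the one in (3), depend only on $m$ and $\delta$.*

**Proof.** The epigraph $K$ of $\varphi$ contains no line. Take $B$ from Lemma 2.5 and define

$$\varphi_\tau(p)=\min_{t>\varphi(p)}\{t+\tau B(p,t)\}.$$

Write $e=t-\varphi(p)$. Parts 2) and 3) of Lemma 2.5, applied to $\zeta=(0,e)$, give $e^{-2}\le B_{tt}\le9\nu^2e^{-2}$. By part 1), $B_t\to0$ as $t\to\infty$. Integrating, we obtain $e^{-1}\le-B_t\le9\nu^2e^{-1}$. So the minimum is attained at a unique $t(p)$, where $-B_t=1/\tau$ and

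$$\tau\le e\le9\nu^2\tau. \tag{6}$$

By the implicit function theorem, $\varphi_\tau$ is $C^2$. For a unit vector $v$ and $z=(p,t(p))$,

$$\langle\nabla^2\varphi_\tau(p)v,v\rangle=\tau\kappa^2,\qquad\kappa=\min_{a\in\mathbb R}\|(v,a)\|_z.$$

There is an $a$ for which both points $z\pm\ell(v,a)$ lie in $K$ if and only if

$$\varphi(p+\ell v)+\varphi(p-\ell v)-2\varphi(p)\le2e.$$

This says that $\ell\le\ell_{2e}$, where $\ell_{2e}$ is computed at $p$ on the line $p+\mathbb Rv$. Lemma 2.5 therefore gives $1\le\kappa\ell_{2e}\le3\nu$. By (6) and Lemma 3.1, $\ell_\tau\le\ell_{2e}\le18\nu^2\ell_\tau$. Hence, on every line,

$$c\,\tau\ell_\tau^{-2}\le\varphi_\tau''\le C\,\tau\ell_\tau^{-2}. \tag{7}$$

Integrating (7) along rays and using Lemma 3.1 gives

$$0\le D_{\varphi_\tau}(p,0)\le C\min\{\|p\|,\|p\|^2/\tau\}.$$

Thus the series

$$\mathcal I\varphi(p)=\sum_{\tau\in2^{\mathbb Z}}\tau^\delta D_{\varphi_\tau}(p,0)$$

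is of the kind described above and is at most $C\|p\|^{1+\delta}$. The remaining claims follow from (7) and Lemma 3.1, part 3). ∎

We now obtain a criterion that makes no use of subanalyticity.

**Lemma 3.3.** *Let $u:\mathbb R^m\to\mathbb R$ be Lipschitz. Suppose that, for some $\alpha\in(0,1]$,*

$$[u(\cdot+z)-u]\le C\|z\|^\alpha\qquad(\|z\|\le1). \tag{8}$$

*Then $u$ is controlled by an $A_1$ function $k$ with $k''\ge1$ and $0\le k(p)\le C(1+\|p\|^2)$.*

**Proof.** Let $\chi$ be a smooth probability density supported in the ball of radius $1/2$. Let $\eta$ be the probability density proportional to $\exp(-\sqrt{1+\|z\|^2})$. Put

$$\chi_j=2^{jm}\chi(2^j\cdot),\qquad\eta_j=2^{jm}\eta(2^j\cdot),\qquad u_j=\chi_j*\chi_j*u.$$

Then $u_j\to u$ uniformly, and $u_0$ has bounded Hessian. For $j\ge1$,

$$u_j-u_{j-1}=(\chi_j+\chi_{j-1})*w_j,\qquad w_j=\int(\chi_j-\chi_{j-1})(z)\,\big(u(\cdot-z)-u\big)\,dz.$$

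Approximating the integral by Riemann sums and using (8), we get $[w_j]\le C2^{-j\alpha}$. So $w_j$ is controlled by $C2^{-j\alpha}k_j$ for some convex $\frac12$-Lipschitz function $k_j$. Define

$$\psi_j=\eta_j*\big(k_j+\tfrac12\|\cdot\|\big).$$

This function is smooth, convex, 1-Lipschitz and affine on no line. Second directional derivatives of convex functions are nonnegative measures, and $\chi_j+\chi_{j-1}\le C\eta_j$. Therefore

$$|(u_j-u_{j-1})''|\le C2^{-j\alpha}\psi_j''\quad\text{on every line}. \tag{9}$$

Moreover, $\eta_j(z+z')\ge\eta_j(z)/3$ for $\|z'\|\le2^{-j}$. Hence $\psi_j''(s')\ge\psi_j''(s)/3$ whenever $|s-s'|\le2^{-j}$.

Apply Lemma 3.2 to $\psi_j$ with $\delta=\alpha/4$. Consider a point $s$ of a line at which $a=\psi_j''(s)\ge1$. Then $\Delta(s,\ell)\ge a\ell^2/3$ for $\ell\le2^{-j}$. For $\tau=4^{-j-1}$ we have $\sqrt{3\tau/a}\le2^{-j}$, so $\ell_\tau(s)^2\le3\tau/a$ and $W(s)\ge\tau^\delta a/3$. Including the points where $a<1$, we conclude that

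$$\psi_j''\le1+C2^{j\alpha/2}(\mathcal I\psi_j)''. \tag{10}$$

Now set

$$k=C'\Big(\|\cdot\|^2+\sum_{j\ge1}2^{-j\alpha/2}\,\mathcal I\psi_j\Big).$$

The constants in Lemma 3.2 do not depend on $j$, so $k$ is an $A_1$ function with the stated growth. If $C'\ge1$ is large, (9) and (10) show that $k$ controls every $u_j$. Hence it controls $u$. ∎

To verify (8) we need an auxiliary estimate for subanalytic families. For a single semialgebraic function of one variable it is observed in [19]. The choice of direction in Step 2 plays the role of the regular projections in [22]. The comparison of orders of magnitude is in the spirit of [25].

**Lemma 3.4.** *Let $F:\mathbb R^d\times\mathbb R^m\to\mathbb R$ be subanalytic, with $F(z,\cdot)$ Lipschitz uniformly in $z$. Then $\sup_z[F(z,\cdot)]<\infty$.*

**Proof.** We use induction on $m$. If $m=1$, cell decomposition splits $\mathbb R$ into a bounded number of intervals on which $F(z,\cdot)$ is convex or concave. Its derivative therefore has uniformly bounded variation, which proves the claim.

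Let $m\ge2$. All gradients below are taken in $p\in\mathbb R^m$.

*Step 1: localization.* Let $\mathcal D$ be the class of functions $\psi(z,p)$, not necessarily subanalytic, with $\sup_z[\psi(z,\cdot)]<\infty$. Call a subanalytic set *thin* if all its fibres have empty interior. Call it *good* if $F$ agrees on it with a member of $\mathcal D$.

Suppose that finitely many thin and good sets cover $\mathbb R^d\times\mathbb R^m$. The fibrewise closures of the good ones are then good and cover the space, and Lemma 2.2 finishes the proof. Otherwise, the Boolean algebra of subanalytic sets has an ultrafilter $\mathcal U$ that contains no thin set and no good set. We show that this is impossible.

From now on, identities and inequalities are understood to hold on some member of $\mathcal U$. Likewise, $\psi\in\mathcal D$ means that $\psi$ agrees with a member of $\mathcal D$ on such a set. We must prove that $F\in\mathcal D$.

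Every subanalytic function has constant sign on some member of $\mathcal U$, and has a finite limit along $\mathcal U$ if it is bounded. Since $\mathcal U$ contains no thin set, every subanalytic function is $C^1$ in $p$ on a member of $\mathcal U$ with open fibres. We write $\psi\lesssim\rho$ if $|\psi|\le C|\rho|$ for some $C$, and $\psi\ll\rho$ if this holds for every $C>0$. For subanalytic functions, either $\psi\ll\rho$ or $\rho\lesssim\psi$.

*Step 2: choice of a direction.* Let $J$ be the set of subanalytic functions whose gradient has a finite nonzero limit. If $\Sigma$ is thin, then $\operatorname{dist}(p,\Sigma_z\cup\{0\})$ has gradient of norm one, so it belongs to $J$.

**(a)** *For every subanalytic $\psi$ there is $\rho\in J$ with $\rho\|\nabla\psi\|\lesssim\psi$.*

Indeed, apply Lemma 2.3 in the variable $p_i$ and differentiate. This gives $(p_i-\gamma_0)\partial_i\psi\lesssim\psi$. The number $|p_i-\gamma_0|$ is at least the fibrewise distance to the graph of $\gamma_0$, which is thin. Take for $\Sigma$ the union of these $m$ graphs.

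For $\rho\in J$, consider the limits of $\nabla\psi$ over all subanalytic $\psi\lesssim\rho$ with bounded gradient. They form a nonzero linear subspace of $\mathbb R^m$. These subspaces are nested, so they contain a common vector $e\ne0$. Permute the coordinates so that $e_m\ne0$.

A *base function* is a subanalytic function that does not depend on $p_m$. If $\psi$ in (a) is a base function, the same proof in one variable fewer gives a base function $\rho$.

**(b)** *For every $\rho\in J$ there is an everywhere defined base function $\gamma$, uniformly Lipschitz in $p$, with $p_m-\gamma\lesssim\rho$.*

To see this, choose $\psi\lesssim\rho$ with $\nabla\psi\to e$. By Remark 2.1, we may assume that $\psi-\langle e,p\rangle$ is defined everywhere and is $\frac12|e_m|$-Lipschitz in $p$. The zero set of $\psi$ is then the graph of a uniformly Lipschitz base function $\gamma$, and $|p_m-\gamma|\le2|\psi|/|e_m|$.

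For every $\gamma$ as in (b) we have $p_m-\gamma\in J$. By induction, $|p_m-\gamma|$ and $F_\gamma:=F(z,p_1,\dots,p_{m-1},\gamma)$ belong to $\mathcal D$.

*Step 3: closure properties.* For a positive subanalytic $t\in\mathcal D$, let $\mathcal A_t$ be the set of bounded functions $\psi$ with $t\psi\in\mathcal D$.

**(c)** *Let $\psi_1,\dots,\psi_l\in\mathcal A_t$. Suppose that $\psi=(\psi_1,\dots,\psi_l)$ takes values in a convex set on which $\Psi$ is a difference of Lipschitz convex functions. Then $\Psi(\psi)\in\mathcal A_t$.*

We may assume that $\Psi$ is convex and Lipschitz on $\mathbb R^l$. Its perspective $(s,\xi)\mapsto s\Psi(\xi/s)$ is convex and Lipschitz on each cone $\{s>0,\ \|\xi\|\le Cs\}$. Extend it to the whole space and compose it with $(t,t\psi)$, using Lemma 2.2.

In particular, $\mathcal A_t$ is closed under products. It is also closed under composition with functions that are smooth near the limit of their arguments.

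**(d)** *If $t,\rho\in\mathcal D$ are positive and subanalytic and $t\lesssim\rho$, then $t/\rho\in\mathcal A_\rho\subset\mathcal A_t$. Moreover, $(t/\rho)^r\in\mathcal A_t$ for $r>0$.*

The first membership holds by definition. The other claims follow by applying (c) in $\mathcal A_\rho$ to $(t/\rho)\psi$ and to $(t/\rho)^{1+r}$.

**(e)** *A positive base function $\rho$ with bounded gradient belongs to $\mathcal D$. Every bounded base function $\psi$ with $\rho\nabla\psi$ bounded belongs to $\mathcal A_\rho$.*

Indeed, $\rho$ and $\rho\psi$ are base functions with bounded gradient. Apply Remark 2.1 in dimension $m-1$, and then the induction hypothesis.

*Step 4: $J$ has a least element for $\lesssim$.* By (b), we may take this element to be $t=|p_m-\gamma|$. Since $(F-F_\gamma)/t$ is bounded, it suffices to show that every bounded subanalytic $\psi$ lies in $\mathcal A_t$.

No base function $w$ satisfies $w\lesssim t\lesssim w$. Otherwise $\nabla w$ would be bounded by (a). With $a=\lim(p_m-\gamma)/w$, the function $p_m-\gamma-aw$ would then belong to $J$ and be $\ll t$.

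Prepare $\psi$ in the variable $p_m$ by Lemma 2.3. All the $\varepsilon_j$ are bounded, including $\varepsilon_0$. Put $w=\gamma-\gamma_0$. Either $w\ll t$ or $t\ll w$, and accordingly

$$|p_m-\gamma_0|=t\,(1\pm w/t)\qquad\text{or}\qquad|p_m-\gamma_0|=|w|\,(1\pm t/w).$$

So $\psi$ is a smooth function of finitely many bounded monomials $at^r$, with $a$ a base function and $r\in\mathbb Q$. By (c), it suffices to treat one such monomial with $a>0$.

Choose a positive base function $\rho\in J$ with $\rho\|\nabla a\|\lesssim a$. Then $t\lesssim\rho$. If $r=0$, (d) and (e) give the claim. Otherwise write

$$at^r=\Big(\frac t{\rho\omega}\Big)^r,\qquad\omega=a^{-1/r}/\rho.$$

Since $\rho\|\nabla\omega\|\lesssim\omega$, every bounded rational power of $\omega$ lies in $\mathcal A_\rho$ by (e). There are three cases.

1) If $r>0$ and $\omega\ge1$, the monomial is the product of $\omega^{-r}$ and $(t/\rho)^r$. Both lie in $\mathcal A_t$.

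2) If $r>0$ and $\omega\le1$, then $\rho\omega\in\mathcal D$ and $t\lesssim\rho\omega$. Apply (d).

3) If $r<0$, then $\rho\omega\lesssim t\lesssim\rho$. As $\mathcal A_t$ is closed under products, we may assume that $r=-1/l$ with an integer $l\ge2$. The functions $\xi=\omega^{1/(3l)}$ and $s=t/\rho$ lie in $\mathcal A_\rho$, and

$$t\cdot at^r=\rho\,\Psi(\xi,s),\qquad\Psi(\xi,s)=\xi^3s^{1-1/l}.$$

The pair $(\xi,s)$ takes values in a convex set $\{\xi>0,\ \xi^{3l}<Cs,\ s<C\}$. On this set $\nabla\Psi$ and $\Psi_{\xi\xi}$ are bounded, $\Psi_{ss}\le0$, and $|\Psi_{\xi s}|=O(s^{-1/(3l)})=O(s^{-1/4})$. Hence $C'(\xi^2+s^{3/2})-\Psi$ is convex and Lipschitz there for large $C'$. By (c), $\Psi(\xi,s)\in\mathcal A_\rho$, which means that $at^r\in\mathcal A_t$.

*Step 5: $J$ has no least element.* Extend $\partial_mF$ by zero where it does not exist, and prepare it in the variable $p_m$. On some $X\in\mathcal U$ we get

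$$\partial_mF=V(\varepsilon_0,\dots,\varepsilon_l),\qquad\varepsilon_j=a_j|p_m-\gamma_0|^{r_j}.$$

The $\varepsilon_j$ are bounded on $X$, and after a cutoff $V$ is smooth on $\mathbb R^{l+1}$.

Choose $\rho_0\in J$ that serves in (a) for every $a_j$ and for $p_m-\gamma_0$, and that satisfies $\rho_0\lesssim\operatorname{dist}(p,\operatorname{bd}X_z\cup\{0\})$. Since $J$ has no least element, two applications of (b) give $\gamma_1$ and $\gamma$ with

$$t:=|p_m-\gamma|\ll p_m-\gamma_1\lesssim\rho_0.$$

Put $\rho=|\gamma-\gamma_1|$ and $w=\gamma-\gamma_0$. Then $\rho$ is a base function with bounded gradient, and

$$t\ll\rho\lesssim\rho_0\lesssim p_m-\gamma_0,\qquad\frac w{p_m-\gamma_0}\to1,\qquad\rho\|\nabla w\|\lesssim w.$$

By (e), the bounded base functions $\tilde a_j=a_j|w|^{r_j}$ and $\rho/w$ lie in $\mathcal A_\rho$. So does $\zeta=(p_m-\gamma)/w=\pm(t/\rho)(\rho/w)$, and $\zeta\to0$.

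Because $t\ll\rho_0$, the vertical segment from $p$ to the graph of $\gamma$ lies in $X_z$. Integrating along it gives

$$F-F_\gamma=(p_m-\gamma)\int_0^1V\big(\tilde a_0(1+s\zeta)^{r_0},\dots,\tilde a_l(1+s\zeta)^{r_l}\big)\,ds.$$

The integral is a smooth function of $(\tilde a_0,\dots,\tilde a_l,\zeta)$ for $|\zeta|<1$. It therefore lies in $\mathcal A_\rho\subset\mathcal A_t$, and $F\in\mathcal D$.

In both Step 4 and Step 5, $\mathcal U$ contains a good set. This is the required contradiction. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $g:\mathbb R^m\to\mathbb R$ be $C^1$ and globally subanalytic, and let $N\ge0$. There is a kernel $h$ such that:*

1) *$h+g$ and $h-g$ are convex;*

2) *$\sigma(h)>0$;*

3) *$S_h(p,q)\ge(1+\|p\|+\|q\|)^N\|p-q\|^2$ for all $p,q$. In particular, $h$ is strongly convex.*

**Proof.** Increasing $N$ strengthens the claim. Since $g$ and $\nabla g$ grow at most polynomially, we may take $N$ to be an integer so large that, with

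$$P=(1+\|p\|^2)^N,\qquad u=g/P,$$

the gradient $\nabla u$ tends to zero at infinity. Then $\nabla u$ is bounded and uniformly continuous. Its modulus of continuity is subanalytic, so it is at most $Cr^\alpha$ for $r\le1$, with a rational $\alpha\in(0,1]$.

Apply Lemma 3.4 to $F(z,p)=\|z\|^{-\alpha}(u(p+z)-u(p))$ for $0<\|z\|\le1$, extended by zero for other $z$. This gives (8). Let $k$ be the control of $u$ from Lemma 3.3. By convexity, $\|\nabla k(p)\|\le C(1+\|p\|)$. Define

$$h=Pk+C'Q,\qquad Q=(1+\|p\|^2)^{N+1}.$$

On every line, $u'$ is locally absolutely continuous with $|u''|\le k''$, because $k$ controls $u$. Uniformly over all lines,

$$(Pk)''=Pk''+O(P),\qquad g''=Pu''+O(P),\qquad2P\le Q''\le CP.$$

Fix $C'$ large. Since $k''\ge1$, we obtain

$$|g''|\le h'',\qquad Pk''\le h''\le CPk''. \tag{11}$$

This proves 1).

Let $R=\|p-q\|>0$, and parametrize the segment from $q$ to $p$ by $I=[0,R]$. Then

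$$S_h(p,q)=R\int_Ih'',\qquad D_h(p,q)=\int_I(R-s)h''(s)\,ds.$$

On this line $P(s)=(a+(s-s_0)^2)^N$ for some $a\ge1$ and $s_0\in\mathbb R$. One of the intervals $[0,R/8]$ and $[3R/8,R/2]$ is at distance at least $R/8$ from $s_0$. Call it $I'$. On $I'$ we have $P\ge81^{-N}\max_IP$. By (11) and (3),

$$D_h(p,q)\ge\frac R2\int_{I'}Pk''\ge cR\,\max_IP\int_Ik''\ge c'S_h(p,q).$$

This proves 2). The same chain gives $S_h(p,q)\ge cR^2\max_IP$. Multiplying $h$ by a large constant yields 3) and preserves 1) and 2). ∎

**Remark 3.1.** The hypotheses of Theorem 3.1 cannot be weakened in any of the following ways.

1) *Differentiability is necessary.* If $h$ is $C^1$ and $h\pm g$ are convex, these two convex functions have a differentiable sum. Both are therefore $C^1$, and so is $g$.

2) *Definability in an arbitrary o-minimal structure is not enough.* The $C^1$ function $g(t)=|t|/\log(2+1/|t|)$, with $g(0)=0$, is definable in $\mathbb R_{\exp}$. Here $D_g(t,0)$ is not $O(|t|^{1+\varepsilon})$ for any $\varepsilon>0$. By Lemma 2.1, no kernel with $\sigma>0$ controls $g$.

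3) *Convexity together with a Hölder gradient is not enough.* Let $g'$ be the Cantor function, let $\sigma=\sigma(h)>0$, and let $\mu$ be the measure $h''$. By the integral formulas in the proof above, deleting an end piece of relative length at most $\sigma/2$ from an interval leaves at least the fraction $\sigma/2$ of its mass. Repeating this, the middle third of every interval carries a fixed fraction of the mass. So $\mu$ vanishes on the Cantor set, and $h-g$ is not convex.

**Remark 3.2.** The analysis in [1] uses the inequality

$$\|\nabla g(p)-\nabla g(q)\|\,\|p-q\|\le L\,S_h(p,q),$$

which is Eq. (9) there. Unlike symmetry, it cannot always be arranged. Take $g(p)=|p_1|^{3/2}$ on $\mathbb R^2$, $q=(0,s)$ and $p=(\varepsilon,s+t\sqrt\varepsilon)$ with $t\in(0,1)$. For any kernel $h$, integration over $s\in[0,1]$ gives

$$\tfrac32t\varepsilon\le o(\varepsilon)+Ct\sqrt\varepsilon\,(t\sqrt\varepsilon+\varepsilon),$$

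with $C$ independent of $t$. Letting $\varepsilon\to0$ gives $\frac32t\le Ct^2$, which fails for small $t$.

## 4. Convergence Analysis

The argument follows the usual descent pattern [3] [4], with Lemma 2.1 in place of Euclidean estimates.

**Assumption 4.1.**

1) $g$ is $C^1$ and globally subanalytic on $\mathbb R^m$.

2) $H(x,y)=H_0(Ax-b,-y)$, where $H_0$ is $C^1$ on $\mathbb R^m\times\mathbb R^m$. For some $N_0\ge0$, the gradient $\nabla H_0$ has Lipschitz constant $O((1+r)^{N_0})$ on the ball of radius $r$.

3) $f$ is proper and lower semicontinuous, and $\Phi(x)=f(x)+g(b-Ax)+H(x,b-Ax)$ is coercive.

Condition 2) holds for every $A$ if $H=0$. It also holds if $A$ has full column rank, as in [1], and $H$ is subanalytic with locally Lipschitz gradient.

Let $h$ be the kernel that Theorem 3.1 gives for $\check g=g(-\cdot)$ and $N=N_0+1$. Write $D=D_h$, $S=S_h$ and $\sigma=\sigma(h)$. We use the variables $u=Ax-b$ and $v=-y$, and put $G(u,v)=\check g(v)+H_0(u,v)$. Then

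$$\mathcal L=f(x)+G(u,v)+\langle\lambda,u-v\rangle+\beta D(v,u),\qquad\Phi(x)=f(x)+G(u,u).$$

The optimality condition of the $y$-step and the multiplier update give

$$\lambda_k=\nabla_vG(u_k,v_k)\qquad(k\ge1). \tag{12}$$

For a finite set $T\subset\mathbb R^m$, let $S(T)=\max_{p,q\in T}S(p,q)$.

**Lemma 4.1.** *There is $C_0$ such that, for every finite $T$ and all $u,u',v,v',p,q\in T$,*

$$|G(u,v')-G(u,v)-\langle\nabla_vG(u,v),v'-v\rangle|\le C_0S(T), \tag{13}$$
$$|\langle\nabla_vG(u',v')-\nabla_vG(u,v),p-q\rangle|\le C_0S(T). \tag{14}$$

**Proof.** For the part coming from $\check g$, use $|D_{\check g}|\le D\le S$ and the identity

$$\langle\nabla\check g(v')-\nabla\check g(v),p-q\rangle=D_{\check g}(p,v)-D_{\check g}(p,v')-D_{\check g}(q,v)+D_{\check g}(q,v').$$

Let $p_0\in T$ have the largest norm. The parts coming from $H_0$ are at most $C(1+\|p_0\|)^{N}(\operatorname{diam}T)^2$. Some $p_1\in T$ has $\|p_1-p_0\|\ge\frac12\operatorname{diam}T$. By Theorem 3.1, part 3), this bound is at most $4C\,S(p_0,p_1)$. ∎

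Set $C_1=4C_0/\sigma^2$ and $\beta_0=(4C_1+2)/\sigma$. For $k\ge1$ define

$$R_k=S(u_k,v_k),\qquad\Theta_k=R_k+S(v_k,v_{k+1})+R_{k+1},\qquad E_k=\mathcal L(x_k,y_k,\lambda_k)+\beta R_k.$$

**Lemma 4.2.** *Let $\beta\ge\beta_0$. The subproblems in (2) have minimizers. There is a constant $C_2$ such that, for all $k\ge1$ and $x\in\mathbb R^n$,*

$$\Phi(x_k)\le E_k,\qquad E_{k+1}\le E_k-\Theta_k, \tag{15}$$
$$E_{k+1}\le\Phi(x)+C_2\big(\Theta_k+S(Ax-b,u_{k+1})\big). \tag{16}$$

**Proof.** Fix $v$ and $\lambda$. Since $|D_{\check g}|\le S$ and $H_0$ grows at most like the power $N+1$,

$$\mathcal L\ge\Phi(x)+(\beta\sigma-1)S(u,v)-C(1+\|u\|)^{N+1}.$$

Here $\beta\sigma\ge2$, and $S(u,v)$ grows at least like $\|u\|^{N+2}$. So $\mathcal L$ is coercive in $x$. The same estimates show that it is coercive in $v$ for fixed $x\in\operatorname{dom}f$. Both minima are attained by lower semicontinuity.

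Equations (12) and (13) give $\mathcal L(x_k,y_k,\lambda_k)\ge\Phi(x_k)+(\beta\sigma-C_0)R_k$. This proves the first inequality in (15).

By Lemma 2.1, the set $T=\{u_k,v_k,v_{k+1},u_{k+1}\}$ satisfies $C_0S(T)\le C_1\Theta_k$. From (12) and (14),

$$\beta R_{k+1}=\langle\lambda_{k+1}-\lambda_k,u_{k+1}-v_{k+1}\rangle\le C_1\Theta_k.$$

The left-hand side is also the increase of $\mathcal L$ in the multiplier step. Therefore

$$E_{k+1}=\mathcal L(x_{k+1},y_{k+1},\lambda_k)+2\beta R_{k+1}\le\mathcal L(x_{k+1},y_{k+1},\lambda_k)-\beta R_{k+1}+3C_1\Theta_k.$$

Stationarity of $y_{k+1}$ and (13) give

$$\mathcal L(x_{k+1},y_k,\lambda_k)-\mathcal L(x_{k+1},y_{k+1},\lambda_k)\ge\beta D(v_k,v_{k+1})-C_1\Theta_k.$$

As $x_{k+1}$ is a global minimizer, it follows for every $x$ that

$$E_{k+1}\le\mathcal L(x,y_k,\lambda_k)-\beta\sigma S(v_k,v_{k+1})-\beta R_{k+1}+4C_1\Theta_k. \tag{17}$$

Taking $x=x_k$ gives $E_{k+1}\le E_k-(\beta\sigma-4C_1)\Theta_k$, which completes (15).

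For general $x$ and $u=Ax-b$, equations (12)–(14) give

$$\mathcal L(x,y_k,\lambda_k)\le\Phi(x)+(2C_0+\beta)\,S(\{u,u_k,v_k\}).$$

Insert this in (17) and apply Lemma 2.1 to obtain (16). ∎

**Theorem 4.1.** *Under Assumption 4.1 there are a kernel $h$ and a number $\beta_0$, depending only on $g$ and $H_0$, with the following property. For every $\beta\ge\beta_0$, every starting point and every choice of minimizers in (2):*

1) *the sequence $(x_k,y_k,\lambda_k)$ is bounded, $\Phi(x_k)$ converges to a value $\Phi_*$, and*
$$\sum_k\big(\|Ax_k+y_k-b\|^2+\|y_{k+1}-y_k\|^2\big)<\infty;$$

2) *every cluster point $(\bar x,\bar y,\bar\lambda)$ is a critical point of (1), with $\Phi(\bar x)=\Phi_*$;*

3) *if (1) has at most countably many critical points, then $(Ax_k,y_k,\lambda_k)$ converges, and so does $x_k$ if $A$ has full column rank.*

**Proof.** 1) The function $\Phi$ is coercive and lower semicontinuous, hence bounded below. By (15), $E_k$ decreases to a finite limit $\Phi_*$, the sequence $x_k$ is bounded, and $\sum_k\Theta_k<\infty$. Since $S(p,q)\ge\|p-q\|^2$, the stated series converges and $y_k$ is bounded. By (12), $\lambda_k$ is bounded. Taking $x=x_{k+1}$ in (16) gives

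$$E_{k+1}-C_2\Theta_k\le\Phi(x_{k+1})\le E_{k+1}, \tag{18}$$

so $\Phi(x_k)\to\Phi_*$.

2) By 1) and (12), we have $A\bar x+\bar y=b$ and $\bar\lambda=-\nabla g(\bar y)-\nabla_yH(\bar x,\bar y)$. Lower semicontinuity and the limit of (16) give

$$\Phi(\bar x)\le\Phi_*\le\Phi(x)+C_2S(Ax-b,A\bar x-b)\qquad\text{for all }x.$$

Taking $x=\bar x$ shows that $\Phi(\bar x)=\Phi_*$. The last term is $o(\|x-\bar x\|)$ because $h$ is $C^1$. So $0$ is a Fréchet subgradient of $\Phi$ at $\bar x$. The sum rule gives $-A^T\bar\lambda-\nabla_xH(\bar x,\bar y)\in\partial f(\bar x)$.

3) The sequence $y_k$ is bounded and $y_{k+1}-y_k\to0$, so its cluster set is connected. By 2) this set is countable, hence a single point. The remaining claims follow from 1) and (12). ∎

**Remark 4.1.** For semialgebraic data, $\Phi+\langle a,\cdot\rangle$ has finitely many critical points for almost every $a$ [28]. Thus part 3) applies, with the same $h$ and $\beta_0$, to almost every linear perturbation of $f$ that keeps $\Phi$ coercive.

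We finish with rates. The KL property is required of $\Phi$ alone, not of the kernel or of $\mathcal L$. It holds with some exponent whenever $f$ and $H$ are subanalytic [26].

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $\Phi$ has KL exponent $\theta\in(0,1)$ at every cluster point of $(x_k)$. Put*

$$\epsilon_k=|\Phi(x_k)-\Phi_*|+\|Ax_k+y_k-b\|^2+\|y_{k+1}-y_k\|^2.$$

1) *If $\theta\le\sigma$, then $\epsilon_k=O(\tau^k)$ for some $\tau\in(0,1)$.*

2) *If $\theta>\sigma$, then $\epsilon_k=O(k^{-\sigma/(\theta-\sigma)})$.*

3) *If $\theta<2\sigma$, then $\sum_k\|y_{k+1}-y_k\|<\infty$ and $(Ax_k,y_k,\lambda_k)$ converges.*

**Proof.** Let $r=1/(1-\sigma)$ and $e_k=E_k-\Phi_*$. By Lemma 2.1 there is $C_3$ such that

$$C_2S(Ax-b,u_{k+1})\le C_3\|x-x_{k+1}\|^r\qquad\text{whenever }\|x-x_{k+1}\|\le1.$$

Let $\hat x_k$ minimize $\Phi(x)+(C_3+1)\|x-x_{k+1}\|^r$ on this ball, and put $d_k=\|\hat x_k-x_{k+1}\|$. By (15) and (16),

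$$\Phi(\hat x_k)+(C_3+1)d_k^r\le\Phi(x_{k+1})\le E_{k+1}\le\Phi(\hat x_k)+C_2\Theta_k+C_3d_k^r.$$

Hence $d_k^r\le C_2\Theta_k$ and $0\le E_{k+1}-\Phi(\hat x_k)\le C\Theta_k$. For large $k$, the point $\hat x_k$ is interior to the ball, so

$$\operatorname{dist}(0,\partial\Phi(\hat x_k))\le Cd_k^{r-1}\le C\Theta_k^\sigma.$$

The points $\hat x_k$ approach the compact cluster set of $(x_k)$, on which $\Phi=\Phi_*$. Covering this set by finitely many KL neighbourhoods gives $\Phi(\hat x_k)-\Phi_*\le C\Theta_k^{\sigma/\theta}$ for large $k$. With $\kappa=\max\{1,\theta/\sigma\}$, it follows that

$$e_{k+1}^{\kappa}\le C\Theta_k\le C(e_k-e_{k+1}).$$

This recursion gives linear decay if $\kappa=1$, and $e_k=O(k^{-1/(\kappa-1)})$ if $\kappa>1$; see the proof of [27, Theorem 2]. By (15) and (18), $\epsilon_{k+1}\le Ce_k$. This proves 1) and 2).

Finally, the Cauchy–Schwarz inequality gives

$$\sum_{K\le k<2K}\|y_{k+1}-y_k\|\le\sqrt{Ke_K}.$$

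If $\theta<2\sigma$, then $\kappa<2$, and the right-hand side is summable over $K=2^j$. So $y_k$ has finite length, and the convergence of $Ax_k$ and $\lambda_k$ follows as in Theorem 4.1. ∎

## 5. Conclusions

A globally subanalytic function on $\mathbb R^m$ is smooth relative to a $C^1$ kernel with positive symmetry coefficient exactly when it is continuously differentiable. Consequently, under Assumption 4.1, the Bregman ADMM (2) with a suitable kernel and a fixed penalty has bounded iterates and only critical cluster points. No local Lipschitz condition on $\nabla g$ and no semiconvexity of $f$ is needed.

The result has three limits. It is an existence theorem and does not show that the subproblems are easy to solve. It concerns scheme (2), not the variant of [1] with a Euclidean $x$-step. Convergence of the whole sequence is proved only when the critical points are countable or $\theta<2\sigma$. We do not know whether the kernel can always be chosen to remove this last restriction, or whether it can be chosen semialgebraic when $g$ is.
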